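# Linear convergence under the classical error bound for nonmonotone variational inequalities with a dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities whose mapping is Lipschitz continuous, possibly nonmonotone, and whose dual (Minty) problem is solvable. Ye (Numer. Algorithms **89**, 1723–1742, 2022) proved linear convergence of a projection algorithm under an error bound for the dual solution set. That bound forces every solution to be a dual solution. We study the classical error bound, which does not. Ye's algorithm can then be sublinear, even in the plane. We give an algorithm whose best iterate approaches the solution set R-linearly, at a rate independent of the number of variables. Each iteration uses two evaluations of the mapping, one projection onto the feasible set, and auxiliary convex programs. Let $\kappa$ be the error bound constant and $d$ the local affine dimension of the solution set. For a fixed initial distance and a fixed radius of the error bound, accuracy $\varepsilon$ takes $O((d+1)(\kappa^2+d)\ln(1/\varepsilon))$ iterations. If $\kappa$ exceeds an absolute constant and $\varepsilon$ is small, every deterministic method needs $\Omega((d+1)\kappa^2\ln(1/\varepsilon))$ evaluations in high dimension. In this range the number of evaluations is therefore optimal when $d\le\kappa^2$, and a variant is optimal up to logarithmic factors for all $d$. When $d$ is unrestricted, the optimal order is $\varepsilon^{-2}$.

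**Keywords** Variational inequalities · Nonmonotone · Error bound · Linear convergence · Oracle complexity

**Mathematics Subject Classification (2010)** 47J20 · 90C33 · 90C60

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem asks for $x\in C$ with

$$\langle F(x),u-x\rangle\ge0\quad\text{for all }u\in C.\tag{1}$$

We write $S$ for its solution set and

$$S_D:=\{x\in C:\langle F(u),u-x\rangle\ge0\ \text{ for all }u\in C\}$$

for the set of dual solutions. No monotonicity is required in this paper. Our standing assumption is the following.

**(A1)** $F$ is $L$-Lipschitz continuous on $\mathbb R^n$ and $S_D\ne\emptyset$.

Then $S_D\subset S$ by Minty's lemma, and $S$ is the zero set of the natural residual

$$r(x):=x-P_C(x-\lambda F(x)),\qquad\lambda:=1/(2L).$$

Ye and He [2] showed that $S_D\neq\emptyset$ suffices for convergence to a solution if one projects onto the intersection of all the separating half-spaces found so far. The infeasible projection algorithm (IPA) of Ye [1] projects onto the farthest of them only. By [1, Theorem 5.1], IPA converges linearly if

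$$\operatorname{dist}(x,S_D)\le c_1\|r(x)\|\quad\text{whenever }\|r(x)\|\le c_2.\tag{2}$$

(The step-size in $r$ affects only the constants.) Taking $x\in S$ in (2) gives $S=S_D$. This is the assumption that the algorithms of [1, 2] were designed to avoid, and it fails in both test problems of [1].

The classical error bound, on which the monotone theory rests [3, 5], has $S$ in place of $S_D$ in (2). We use it in the following equivalent form.

**(A2)** There are $\kappa\ge1$ and $\Delta>0$ such that $\min\{\operatorname{dist}(x,S),\Delta\}\le\kappa\|r(x)\|$ for all $x\in\mathbb R^n$.

One may take $\kappa=\max\{1,c_1\}$ and any $\Delta\le\kappa c_2$. We call the error bound *global* if $\operatorname{dist}(x,S)\le\kappa\|r(x)\|$ for all $x$. Condition (A2) holds for every solvable problem with $F$ affine and $C$ polyhedral [6, 7], and it allows $S\ne S_D$. Does it still yield linear convergence?

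Under (A1) alone, extragradient-type methods reduce the best residual at the rate $O(k^{-1/2})$, whatever $n$ is [8, 9]. Anagnostides, Farina, Sandholm and Zhang [10] obtained, for compact $C$, an ellipsoid method whose cost is polynomial in $n$ and $\ln(1/\varepsilon)$. Linear rates for quasimonotone mappings under further conditions are given in [11]. To our knowledge, no result says when (A1) and (A2) give a linear rate independent of $n$, as they do for monotone problems.

We show that the answer depends on a parameter that plays no role when $S=S_D$.

**(A3)** The intersection of $S$ with any closed ball of radius $3\Delta$ lies in an affine subspace of dimension at most $d$.

This always holds with $d=n$. It holds with $d=0$ if distinct solutions are more than $6\Delta$ apart. The dimension is an affine one, so a curved solution set may have a large $d$.

Let $R\ge\Delta$ bound the distance from the initial point to $S_D$. Let $\mathcal N$ be the number of evaluations of $F$ and $P_C$ that a best deterministic method needs to find $x$ with $\operatorname{dist}(x,S)<\varepsilon$. The worst case is taken over all $n$ and all problems satisfying (A1)–(A3). For $\kappa$ above an absolute constant and $\varepsilon\le\Delta/(2d+2)$, we prove that

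$$\frac{R^2}{\Delta^2}(d+1)\kappa^2\ln\frac\Delta\varepsilon\ \lesssim\ \mathcal N\ \lesssim\ \frac{R^2}{\Delta^2}(d+1)\min\Big\{(\kappa^2+d)\ln\frac\Delta\varepsilon,\ \kappa^2\ln^3\frac{\kappa\Delta}\varepsilon\Big\},\tag{3}$$

where $\lesssim$ hides absolute constants only. The two sides agree when $d\le\kappa^2$, and they agree up to logarithmic factors for every $d$. The algorithms need not know $d$, $R$ or the subspaces in (A3). They do solve auxiliary convex programs, whose cost is not counted in $\mathcal N$.

For a global error bound, with $\kappa$ as above and $\varepsilon$ small, we obtain two further sharp results. With at most $m$ solutions, the complexity has order $m\kappa^2\ln(R/\varepsilon)$. With no restriction on $S$, it has order $\kappa^2R^2/\varepsilon^2$, so no method improves on the rate $O(k^{-1/2})$ uniformly in $n$.

Our subproblem is a regularized form of the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [12], and Lemma 3.2(b) is a version of their volume inequality. A similar objective appears in [13]. Rescaling along nearly feasible points goes back to Dunagan and Vempala [14], and determinant estimates like ours are standard in online learning [15]. The lower bound uses a resisting oracle [16] and a zero-chain [17]. The new ingredient in the upper bounds is that (A2) and (A3) keep the suitably scaled *iterates* near an unknown subspace of small dimension, although the values of $F$ may point anywhere.

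Section 2 collects some lemmas. Sections 3 and 4 prove the two upper bounds in (3), and Section 5 proves the lower bound. Section 6 shows that IPA itself need not converge linearly under (A1) and (A2).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(y,\rho)$ for a closed ball and $P_K$ for the projection onto $K$. For a positive definite matrix $A$, put $\|u\|_A:=\langle u,Au\rangle^{1/2}$. The symbol $\preceq$ denotes the semidefinite order. If $K$ is nonempty, closed and convex, then

$$\|P_K(x)-v\|^2\le\|x-v\|^2-\|P_K(x)-x\|^2\quad\text{for all }v\in K.\tag{4}$$

We use the same half-space as [1], which comes from [3, 4]. For $x\notin S$, let

$$z:=x-r(x),\quad w:=r(x)-\lambda(F(x)-F(z)),\quad H(x):=\{v:\langle w,v-z\rangle\le0\}.$$

**Lemma 2.1** (cf. [1, Lemma 3.3]) Under (A1), $S_D\subset H(x)$ and $\operatorname{dist}(x,H(x))\ge\frac{\sqrt3}2\|r(x)\|$.

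*Proof* We have $w=(x-\lambda F(x)-z)+\lambda F(z)$. For $p\in S_D$, both summands have a nonpositive inner product with $p-z$. Hence $p\in H(x)$. Next, $\|w-r(x)\|\le\|r(x)\|/2$. So $w\ne0$ and
$$2\langle w,r(x)\rangle\ge\|w\|^2+\tfrac34\|r(x)\|^2\ge\sqrt3\,\|w\|\|r(x)\|.$$
The distance from $x$ to $H(x)$ equals $\langle w,r(x)\rangle/\|w\|$. □

**Lemma 2.2** Let $K_0\supset K_1\supset\cdots$ be nonempty closed convex sets and $x_{i+1}=P_{K_i}(x_i)$. Let $Z$ be a set of $m$ points, $0<\varepsilon\le R$ and $\gamma\ge1$. Suppose that, for $i=0,\dots,k-1$,
$$\operatorname{dist}(x_i,Z)\le R\quad\text{and}\quad\max\{\varepsilon,\operatorname{dist}(x_i,Z)\}\le\gamma\|x_{i+1}-x_i\|.$$
Then $k\le17m\gamma^2(1+\log_2(R/\varepsilon))$.

*Proof* Group the indices $i<k$ according to a nearest point of $Z$ and to the number $\rho\in\{R,R/2,R/4,\dots\}$ with $\rho/2<\max\{\varepsilon,\operatorname{dist}(x_i,Z)\}\le\rho$. There are at most $m(1+\log_2(R/\varepsilon))$ groups. Suppose a group has $s$ members, the first being $i$ and the last $j$. Since $x_j\in K_l$ for $l<j$, summing (4) with $v=x_j$ gives
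$$(s-1)\frac{\rho^2}{4\gamma^2}\le\sum_{l=i}^{j-1}\|x_{l+1}-x_l\|^2\le\|x_i-x_j\|^2\le4\rho^2.$$
Thus $s\le17\gamma^2$. □

**Lemma 2.3** Let $M\succeq I$. Let $V$ be a subspace of dimension at most $D$, where $D$ is a positive integer, and let $\Pi$ be the orthogonal projector onto $V^\perp$. Put $\tau:=\operatorname{tr}(\Pi(M-I))$. Then
$$\operatorname{tr}(I-M^{-1})\le D+\tau,\qquad\ln\det M\le D\ln\Big(1+\frac{\operatorname{tr}(M-I)}D\Big)+\tau.$$

*Proof* Use an orthonormal basis made of bases of $V$ and $V^\perp$. The first inequality follows from $I-M^{-1}\preceq I$ and $I-M^{-1}\preceq M-I$. By Hadamard's inequality, $\ln\det M\le\sum_j\ln M_{jj}$. Apply concavity of the logarithm to the indices of $V$, and $\ln t\le t-1$ to the others. □

The next two classical results are needed only in Section 5.

**Lemma 2.4**

(a) [18] A 1-Lipschitz mapping from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a 1-Lipschitz extension to $\mathbb R^n$.

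(b) [19] For $\alpha_1,\dots,\alpha_m\ge0$,
$$\sum_{j=1}^m\Big(\max_{j\le l\le m}\frac{\alpha_j+\dots+\alpha_l}{l-j+1}\Big)^2\le4\sum_{j=1}^m\alpha_j^2.$$

## 3 An ellipsoidal projection algorithm and its convergence analysis

The algorithm works in rounds. A round explores the ball $\mathbb B:=\mathbb B(y,\Delta)$ around an anchor $y$. It ends when the half-spaces collected so far exclude the whole ball, and the anchor is then projected onto their intersection.

Within a round we use homogeneous coordinates. For $v\in\mathbb R^n$ put $\hat v:=(v-y,\Delta)\in\mathbb R^{n+1}$, and let $e:=(0,\dots,0,1)$. To a half-space $H=\{v:\langle\nu,v-y\rangle\le s\}$ with $\|\nu\|=1$ we attach the unit vector
$$g_H:=(1+s^2/\Delta^2)^{-1/2}(-\nu,s/\Delta).$$
Then $v\in H$ if and only if $\langle g_H,\hat v\rangle\ge0$. If $H$ meets $\mathbb B$ and $x\in\mathbb B\setminus H$, then $|s|\le\Delta$, and so

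$$\langle g_H,\hat x\rangle\le-\operatorname{dist}(x,H)/\sqrt2.\tag{5}$$

Let $\mathcal G$ be a finite set of unit vectors in $\mathbb R^{n+1}$. A pair $(c,\Sigma)$ is *admissible* for $\mathcal G$ if $c$ belongs to the convex cone $\{t\hat v:t>0,\ v\in\mathbb B\}$, the matrix $\Sigma$ is positive definite, and

$$\langle g,c\rangle\ge0,\qquad\|g\|_\Sigma\le1+\langle g,c\rangle\qquad\text{for all }g\in\mathcal G.\tag{6}$$

For $\beta\ge1$ and $M\succeq I$, define

$$f_M(c,\Sigma):=\|c\|_{M^{-1}}^2-2\beta\ln\langle e,c\rangle+\operatorname{tr}(M^{-1}\Sigma)-\ln\det\Sigma.\tag{7}$$

Let $\varphi(\mathcal G,M)$ be the infimum of $f_M$ over admissible pairs. In the variables $c$ and $X=\Sigma^{1/2}$, the admissible set is convex, and $f_M$ is strictly convex with compact sublevel sets on it. Hence there is a unique minimizer whenever an admissible pair exists.

**Algorithm 1**

Step 0. Choose $\kappa\ge1$, $\Delta>0$ and an initial anchor $y=y^0$. Set $\beta=100\kappa^2$ and $k=0$.

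Step 1. (New round.) Set $K=\mathbb R^n$, $\mathcal G=\emptyset$ and $M=I$.

Step 2. Compute the minimizer $(c,\Sigma)$ of $f_M$ over the pairs admissible for $\mathcal G$. Write $c=t\hat x^k$ with $t>0$ and $x^k\in\mathbb B$. If $r(x^k)=0$, stop.

Step 3. Replace $K$ by $K\cap H(x^k)$. If $K\cap\mathbb B=\emptyset$, replace $y$ by $P_K(y)$ and $k$ by $k+1$, and go to Step 1.

Step 4. Add $g=g_{H(x^k)}$ to $\mathcal G$. If $\langle g,c\rangle\le-1$ (a *cut step*), keep $M$. Otherwise (a *metric step*), replace $M$ by

$$M-\theta(M-I)+\frac{cc^T}{\|c\|_{M^{-1}}^2},\qquad\theta:=\frac1{4(1+\operatorname{tr}(I-M^{-1}))}.\tag{8}$$

Step 5. Replace $k$ by $k+1$ and go to Step 2.

*Remark 3.1* The algorithm is well defined under (A1). Indeed, $K\supset S_D\ne\emptyset$, and (8) preserves $M\succeq I$. At Step 2 there is always some $v\in K\cap\mathbb B$, and $(t\hat v,I)$ is admissible for every $t>0$. An iteration uses two evaluations of $F$ and one projection onto $C$, as does IPA with a fixed step-size. The auxiliary convex programs involve neither $F$ nor $C$. We assume that they are solved exactly. They cost much more than a projection onto a half-space.

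The next lemma describes how the two kinds of step change $\varphi$.

**Lemma 3.2** Let $\beta\ge1$, $M\succeq I$ and $A:=M^{-1}$. Let $(c,\Sigma)$ attain $\varphi:=\varphi(\mathcal G,M)$. Then the following statements hold.

(a) $\Sigma\preceq M$ and $\beta\le\|c\|_A^2\le\beta+\operatorname{tr}(I-A)$.

(b) If $g$ is a unit vector with $\langle g,c\rangle\le-1$, then $\varphi(\mathcal G\cup\{g\},M)\ge\varphi+1/6$.

(c) If $I\preceq M'\preceq M+cc^T/\|c\|_A^2$, then $\varphi(\mathcal G,M')\ge\varphi-\|c\|_A^2-1$.

*Proof* (a) Up to a constant, the last two terms of (7) equal $\sum_j(\eta_j-\ln\eta_j)$, where the $\eta_j$ are the eigenvalues of $A^{1/2}\Sigma A^{1/2}$. Lowering an eigenvalue $\eta_j>1$ to $1$ would decrease $f_M$ and preserve (6). Hence $\Sigma\preceq M$.

The pair $(sc,\Sigma)$ is admissible for $s\ge1$. Differentiating $f_M$ at $s=1$ gives $\|c\|_A^2\ge\beta$.

Let $X=\Sigma^{1/2}$ and $X_s=sX+(1-s)I$ for $0<s\le1$. Since $\|X_sg\|\le1+s\langle g,c\rangle$ for $g\in\mathcal G$, the pair $(sc,X_s^2)$ is admissible. So the derivative of $f_M(sc,X_s^2)$ at $s=1$ is nonpositive. Let $\xi_j$ be the eigenvalues of $X$, and let $a_j\in(0,1]$ be the diagonal entries of $A$ in a corresponding orthonormal eigenbasis. The condition on the derivative reads
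$$\|c\|_A^2-\beta\le\sum_j(1-\xi_j^{-1})(1-a_j\xi_j^2).$$
The $j$th term is nonpositive if $\xi_j\le1$, and at most $1-a_j$ if $\xi_j>1$. This proves (a).

(b) Let $(c',\Sigma')$ be admissible for $\mathcal G\cup\{g\}$. By simultaneous diagonalization and scaling, we can write $\Sigma=T\Lambda T^T$ and $\Sigma'=T\Lambda^{-1}T^T$, with $T$ invertible and $\Lambda$ positive diagonal. Put
$$w:=\tfrac12(c'-c),\qquad c'':=\tfrac12(c+c'),\qquad\Sigma'':=\tfrac18(\Sigma+\Sigma')+\tfrac34TT^T+\tfrac12ww^T.$$

We first check that $(c'',\Sigma'')$ is admissible for $\mathcal G$. Only the second inequality in (6) needs proof. For $h\in\mathcal G$, let $b=1+\langle h,c''\rangle$ and $\omega=\langle h,w\rangle$. Then $\|h\|_\Sigma\le b-\omega$ and $\|h\|_{\Sigma'}\le b+\omega$. By the Cauchy–Schwarz inequality, $\|T^Th\|^2\le\|h\|_\Sigma\|h\|_{\Sigma'}$. Therefore
$$\|h\|_{\Sigma''}^2\le\tfrac14(b^2+\omega^2)+\tfrac34(b^2-\omega^2)+\tfrac12\omega^2=b^2.$$

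Next, $2\langle g,w\rangle\ge1+\langle g,c'\rangle\ge\|g\|_{\Sigma'}$, so $\|w\|_{\Sigma'^{-1}}\ge1/2$. Let $\zeta=T^{-1}w$ and let $s$ be the largest entry of $\Lambda$. Then $s\|\zeta\|^2\ge\langle\zeta,\Lambda\zeta\rangle\ge1/4$. Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$, we obtain
$$\frac{\det\Sigma''}{\sqrt{\det\Sigma\det\Sigma'}}=\det\Big(I+\tfrac18(\Lambda+\Lambda^{-1}-2I)+\tfrac12\zeta\zeta^T\Big)\ge1+\frac{s+2/s-2}8>1.1.$$

Finally, $\Sigma''\preceq\frac12(\Sigma+\Sigma')+\frac12ww^T$ and $\|c''\|_A^2=\frac12(\|c\|_A^2+\|c'\|_A^2)-\|w\|_A^2$. Together with the convexity of $-\ln$, these relations give
$$\varphi\le f_M(c'',\Sigma'')\le\tfrac12\big(\varphi+f_M(c',\Sigma')\big)-\ln1.1.$$
As $2\ln1.1>1/6$, (b) follows.

(c) Let $u=Ac/\|c\|_A$. Then $uu^T\preceq A$, and the Sherman–Morrison formula gives $M'^{-1}\succeq A-\frac12uu^T$. In the variables $(c,X)$, the function $f_M$ is the quadratic form $\|c\|_A^2+\operatorname{tr}(XAX)$ plus a convex function. By optimality of $(c,X)$, every admissible pair $(c',\Sigma')$, with $X'=\Sigma'^{1/2}$, satisfies
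$$f_M(c',\Sigma')\ge\varphi+\langle u,c'-c\rangle^2+\|(X'-X)u\|^2.$$
Also,
$$f_{M'}(c',\Sigma')\ge f_M(c',\Sigma')-\tfrac12\langle u,c'\rangle^2-\tfrac12\|X'u\|^2.$$
Using $\|a'-a\|^2-\frac12\|a'\|^2\ge-\|a\|^2$ twice, we get $f_{M'}(c',\Sigma')\ge\varphi-\langle u,c\rangle^2-\|u\|_\Sigma^2$. Here $\langle u,c\rangle^2=\|c\|_A^2$, and $\|u\|_\Sigma\le\|u\|_M=1$ by (a). □

We now use the error bound to limit the length of a round. Put
$$N_0:=2200(d+1)(\kappa^2+d),\qquad\ell(\varepsilon):=1+\ln(1+\Delta^2/\varepsilon^2).$$

**Lemma 3.3** Suppose that (A1)–(A3) hold. If the first $j$ iterates of a round all satisfy $\kappa\|r(x)\|\ge\varepsilon>0$, then $j\le N_0\,\ell(\varepsilon)$.

*Proof* Among the first $j-1$ iterations of the round, let $k_1$ be cut steps and $k_2$ be metric steps. Thus $j=1+k_1+k_2$. Put $D=d+1$ and
$$V:=\operatorname{span}\{\hat s:s\in S\cap\mathbb B(y,3\Delta)\}.$$
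By (A3), $\dim V\le D$. We claim that

$$\operatorname{dist}(\hat x,V)\le\sqrt2\,\kappa\|r(x)\|\quad\text{for all }x\in\mathbb B.\tag{9}$$

If $\operatorname{dist}(x,S)\le\Delta$, a nearest solution $s$ has $\hat s\in V$, and (A2) gives (9). Otherwise (A2) gives $\Delta\le\kappa\|r(x)\|$, and (9) follows from $\|\hat x\|\le\sqrt2\Delta$.

*Metric steps.* Consider a metric step, with $c=t\hat x$. By (5) and Lemma 2.1,
$$1>-\langle g,c\rangle\ge t\|r(x)\|/2.$$
Lemma 3.2(a) gives $\|c\|_{M^{-1}}\ge10\kappa$. Hence $v:=c/\|c\|_{M^{-1}}$ equals $t'\hat x$ with $0<t'\le1/(5\kappa\|r(x)\|)$. Using (9), we find

$$\operatorname{dist}(v,V)^2\le\frac1{12},\qquad\|v\|^2\le\frac{\Delta^2}{12\varepsilon^2}.\tag{10}$$

Let $\Pi$ be the projector onto $V^\perp$. We show by induction that

$$\operatorname{tr}(\Pi(M-I))\le D,\qquad\operatorname{tr}(M-I)\le D\Delta^2/\varepsilon^2.\tag{11}$$

This is clear for $M=I$. If (11) holds, then Lemma 2.3 gives

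$$\operatorname{tr}(I-M^{-1})\le2D,\tag{12}$$

so $\theta\ge1/(12D)$. The new matrix $M^+$ satisfies $M^+-I=(1-\theta)(M-I)+vv^T$. By (10), it satisfies (11) as well.

Let $\widetilde M=M-\theta(M-I)$. Then
$$\frac{\det\widetilde M}{\det M}=\det\big(I-\theta(I-M^{-1})\big)\ge1-\theta\operatorname{tr}(I-M^{-1})\ge\frac34.$$
Since $\widetilde M\preceq M$, we also have $\det M^+=(1+\|v\|_{\widetilde M^{-1}}^2)\det\widetilde M\ge2\det\widetilde M$. So every metric step multiplies $\det M$ by at least $3/2$. On the other hand, (11) and Lemma 2.3 give $\ln\det M\le D\ell(\varepsilon)$. Therefore
$$k_2\le2.5\,D\ell(\varepsilon).$$

*Cut steps.* At the start of the round, $\varphi=\beta-\beta\ln\beta+n+1$, the minimizer being $(\sqrt\beta\,e,I)$. At any later iteration, choose $\bar v\in K\cap\mathbb B$. The admissible pair $(\sqrt\beta\,\hat{\bar v}/\Delta,I)$ and the relation $M\succeq I$ give $\varphi\le2\beta-\beta\ln\beta+n+1$. Thus $\varphi$ never exceeds its initial value by more than $\beta$.

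A cut step raises $\varphi$ by at least $1/6$, by Lemma 3.2(b). A metric step lowers it by at most $\beta+2D+1$. This follows from Lemma 3.2(a), (c) and (12), because enlarging $\mathcal G$ cannot lower $\varphi$. Hence
$$k_1\le6\beta+6k_2(\beta+2D+1).$$
Altogether,
$$j\le1+600\kappa^2+2.5\,D\ell(\varepsilon)\,(600\kappa^2+12d+19)\le N_0\,\ell(\varepsilon).\qquad\square$$

Let $\bar x^k$ be a point of smallest residual norm among $x^0,\dots,x^k$.

**Theorem 3.4 (Linear convergence)** Suppose that (A1)–(A3) hold and $\operatorname{dist}(y^0,S_D)\le R$. Put $N_1:=(1+R^2/\Delta^2)N_0$. Then Algorithm 1, run with the constants $\kappa$ and $\Delta$ of (A2), either stops at a solution or generates an infinite sequence with the following properties.

(a) For all $k\ge3N_1$,
$$\operatorname{dist}(\bar x^k,S)\le\kappa\|r(\bar x^k)\|\le3\Delta\exp\Big(-\frac k{2N_1}\Big).$$

(b) $\limsup_{k\to\infty}\operatorname{dist}(\bar x^k,S)^{1/k}\le\exp(-1/(2N_0))$.

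*Proof* Let $p=P_{S_D}(y^0)$. We always have $p\in K$. By (4), each change of anchor lowers $\|y-p\|^2$ by more than $\Delta^2$. Hence there are at most $1+R^2/\Delta^2$ rounds.

Put $\varepsilon=\kappa\|r(\bar x^k)\|$. Applying Lemma 3.3 to each round gives $k\le N_1\ell(\varepsilon)$. For $k\ge3N_1$, this means
$$\Delta^2/\varepsilon^2\ge\exp(k/N_1-1)-1\ge\tfrac19\exp(k/N_1).$$
This is the second inequality in (a). It implies $\varepsilon<\Delta$, so (A2) gives the first.

The last round begins at some index $k_0$ and never ends. Applied to this round alone, the same argument gives (a) with $k-k_0$ and $N_0$ in place of $k$ and $N_1$ in the bound. This proves (b). □

*Remark 3.5* Like [1, Theorem 5.1], Theorem 3.4 measures the distance to a set. If $d=0$, then $\bar x^k$ converges R-linearly to a single solution, since only one solution lies within $3\Delta$ of the last anchor. For $d\ge1$ we do not claim convergence to a single point.

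If (A2) fails, one can take $V=\mathbb R^{n+1}$ in the proof of Lemma 3.3. The residual estimate in Theorem 3.4(a) then holds with $d=n$ under (A1) alone. With $\kappa=1$ and $\Delta=R$ this gives $O(n^2\ln(R/\varepsilon))$ iterations for $\varepsilon\le R/2$, a bound of the kind first obtained in [10].

*Remark 3.6* Let $F$ be affine, $C$ polyhedral and $S_D\ne\emptyset$. Then (A1) and (A2) hold, and $S$ is a finite union of polyhedra. Its connected components are at positive distances from each other. For small $\Delta$, Theorem 3.4 therefore applies with $d$ equal to the largest dimension of the affine hull of a component.

## 4 A variant for solution sets of large dimension

For $d>\kappa^2$, the constant $N_0$ is quadratic in $d$. In this section we make the dependence linear, at the price of logarithmic factors. The idea is to combine many half-spaces into one whose normal lies in a slowly growing subspace $W$.

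Fix $0<\varepsilon\le\Delta/2$, and put $\delta:=\varepsilon/(4\kappa)$ and $\chi:=2\Delta/\delta$. We use (7) with $\beta=1$ and the fixed matrix $M=\chi^2I$. If $K$ is an intersection of half-spaces, $K^\delta$ denotes the set obtained by moving each of them outward by $\delta$. In each round we translate coordinates so that the anchor is $y=0$.

**Algorithm 2**

Step 0. Choose an initial anchor $y=y^0$.

Step 1. (New round.) Set $K=\mathbb R^n$, $\mathcal G=\emptyset$ and $W=\{0\}$.

Step 2. (New cycle.) Compute the minimizer $(c,\Sigma)$ of $f_M$ over the pairs admissible for $\mathcal G$. Write $c=t\hat v$ with $t>0$ and $v\in\mathbb B$. Set $u=P_W(v)$, $E=u+(W^\perp\cap\mathbb B)$ and $x=u$.

Step 3. If $\kappa\|r(x)\|<\varepsilon$, stop. Otherwise replace $K$ by $K\cap H(x)$ and carry out the first of the following instructions that applies.

- (i) If $K\cap\mathbb B=\emptyset$, replace $y$ by $P_K(y)$ and go to Step 1.
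- (ii) If $\|x-u\|>4\kappa\|r(x)\|$, replace $W$ by $W+\mathbb Rx$ and go to Step 2.
- (iii) If $E\cap K^\delta=\emptyset$, let $u'$ be the projection of $u$ onto $P_W(K\cap\mathbb B)$, and let $H=\{z:\langle u-u',z-u'\rangle\le0\}$. Add $g_H$ to $\mathcal G$ and go to Step 2.
- (iv) Replace $x$ by $P_{E\cap K^\delta}(x)$ and repeat Step 3.

**Theorem 4.1** Suppose that (A1)–(A3) hold, $\operatorname{dist}(y^0,S_D)\le R$ and $0<\varepsilon\le\Delta/2$. Then Algorithm 2 stops at a point with $\operatorname{dist}(x,S)<\varepsilon$ after
$$O\Big(\Big(1+\frac{R^2}{\Delta^2}\Big)(d+1)\kappa^2\ln^3\frac{\kappa\Delta}\varepsilon\Big)$$
evaluations of $F$ and $P_C$. The implied constant is absolute.

*Proof* By (A2), the stopping test implies $\operatorname{dist}(x,S)<\varepsilon$. As in Theorem 3.4, there are at most $1+R^2/\Delta^2$ rounds. We estimate the work in one round, with $D=d+1$.

*Length of a cycle.* By Lemma 2.1, instruction (iv) moves $x$ by at least
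$$\frac{\|r(x)\|}2-\delta\ge\frac{\|r(x)\|}4\ge\frac{\max\{\varepsilon,\|x-u\|\}}{16\kappa}.$$
Within a cycle the sets $E\cap K^\delta$ are nested, and $\|x-u\|\le\Delta$. Lemma 2.2 with $Z=\{u\}$ shows that a cycle executes Step 3 at most $O(\kappa^2\ln(\Delta/\varepsilon))$ times.

*Cycles ending in (ii).* Let $V$ be the linear span of $S\cap\mathbb B(0,3\Delta)$, so that $\dim V\le D$. Every $x\in E$ has $\|x\|\le\sqrt2\Delta$, and the argument for (9) gives $\operatorname{dist}(x,V)\le\sqrt2\kappa\|r(x)\|$.

At the $j$th use of (ii), put $a_j=x/(4\kappa\|r(x)\|)$. Before this use, $W$ is the span of $a_1,\dots,a_{j-1}$, and
$$\operatorname{dist}(a_j,W)>1,\qquad\operatorname{dist}(a_j,V)^2\le\tfrac18,\qquad\|a_j\|^2\le\frac{\Delta^2}{8\varepsilon^2}.$$
Let $Y_j=I+\sum_{i\le j}a_ia_i^T$. Since $Y_{j-1}$ is the identity on $W^\perp$, we have $\det Y_j\ge2\det Y_{j-1}$. After $J$ uses of (ii), Lemma 2.3 gives
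$$J\ln2\le D\ln\Big(1+\frac{J\Delta^2}{8D\varepsilon^2}\Big)+\frac J8\le2D\ln\frac\Delta\varepsilon+\frac J4.$$
Thus $\dim W=J\le5D\ln(\Delta/\varepsilon)$.

*Cycles ending in (iii).* If some $z\in K\cap\mathbb B$ had $\|P_W(z)-u\|\le\delta$, then $z+u-P_W(z)$ would belong to $E\cap K^\delta$. Hence $\|u-u'\|>\delta$. The half-space $H$ has its normal in $W$, contains $K\cap\mathbb B$, and satisfies $\operatorname{dist}(v,H)=\|u-u'\|$.

Lemma 3.2(a) gives $\|c\|\ge\chi$, so $t\ge\chi/(\sqrt2\Delta)$. By (5),
$$\langle g_H,c\rangle\le-\frac{\chi\delta}{2\Delta}=-1.$$
By Lemma 3.2(b), each such cycle raises $\varphi$ by at least $1/6$.

The initial minimizer is $(\chi e,M)$. At any later visit to Step 2 we have $\mathcal G\subset W\times\mathbb R$, and there is some $z\in K\cap\mathbb B$. Let $\Sigma_0$ equal $I$ on $W\times\mathbb R$ and $\chi^2I$ on its orthogonal complement. Then $(\chi\hat z/\Delta,\Sigma_0)$ is admissible, so Step 2 is well defined. The value of $f_M$ at this pair exceeds the initial minimum by at most $1+2(J+1)\ln\chi$. Hence at most $6+12(J+1)\ln\chi$ cycles end in (iii).

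A round therefore has $O(D\ln(\Delta/\varepsilon)\ln\chi)$ cycles. Since $\chi=8\kappa\Delta/\varepsilon$, multiplying by the length of a cycle completes the proof. □

## 5 Lower bounds and optimal complexity

Our hard problems have $C=\mathbb R^n$ and $L=1$, so that $r=F/2$. A *deterministic method* chooses $x^0$ and then chooses each $x^{k+1}$ as an arbitrary function of $F(x^0),\dots,F(x^k)$. It may know $n$ and all the constants of the problem class. Its output counts as one more chosen point.

We first show that the assumptions need only be verified at the points that the method visits.

**Lemma 5.1** Let $Q,Z\subset\mathbb R^n$ be finite, $p\in Z$ and $\gamma>0$. Let $G:Q\cup Z\to\mathbb R^n$ be 1-Lipschitz with $G=0$ on $Z$. Suppose that
$$\langle G(x),x-p\rangle\ge0\quad\text{and}\quad\operatorname{dist}(x,Z)\le\gamma\|G(x)\|\qquad\text{for all }x\in Q.$$
Then $G$ has a 6-Lipschitz extension $F_0$ to $\mathbb R^n$ such that
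$$\langle F_0(x),x-p\rangle\ge0\quad\text{and}\quad\operatorname{dist}(x,Z)\le(1+7\gamma)\|F_0(x)\|\qquad\text{for all }x\in\mathbb R^n.$$

*Proof* Extend $G$ by Lemma 2.4(a). For $x\ne p$, put
$$\nu(x)=\frac{x-p}{\|x-p\|},\quad t(x)=\operatorname{dist}(x,Q\cup Z),\quad\psi=\max\{0,t-\langle G,\nu\rangle\},\quad F_0=G+\psi\nu,$$
and let $F_0(p)=0$. Then $F_0=G$ on $Q\cup Z$, and $\langle F_0,\nu\rangle\ge t\ge0$ away from $p$.

Both $\|G(x)\|$ and $t(x)$ are at most $\|x-p\|$, and the local Lipschitz constant of $\nu$ at $x$ is at most $1/\|x-p\|$. So $\psi$ has local Lipschitz constant at most $3$, and $\psi(x)\le2\|x-p\|$. Thus the local Lipschitz constant of $F_0$ is at most $1+3+2$ away from $p$. As $F_0$ is continuous at $p$, it is 6-Lipschitz.

Let $z$ be a point of $Q\cup Z$ nearest to $x$. Since $t(x)\le\|F_0(x)\|$,
$$\operatorname{dist}(x,Z)\le t(x)+\gamma\|F_0(z)\|\le t(x)+\gamma\big(\|F_0(x)\|+6t(x)\big)\le(1+7\gamma)\|F_0(x)\|.\qquad\square$$

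Next we construct a mapping that reveals one coordinate per evaluation. Fix $\mu\ge2$, $a>0$ and positive integers $m,T$. Put $q=(1-\mu^{-2})^{1/2}$ and $N=mT$. Let $b\in\mathbb R^T$ have entries $b_t=b_1q^{t-1}>0$ and norm $a$. Then

$$\Big(\sum_{s\ge t}b_s^2\Big)^{1/2}\le\mu b_t\qquad(1\le t\le T).\tag{13}$$

Split $\xi\in\mathbb R^N$ into consecutive blocks $\xi^{(1)},\dots,\xi^{(m)}\in\mathbb R^T$. Let $p^j$ have its first $j$ blocks equal to $b$ and the others zero. Put $p=p^m$ and $\mathcal P=\{p^1,\dots,p^m\}$. Define $\omega_m=0$ and
$$\omega_j(\xi):=\max_{j<l\le m}\frac{\|\xi^{(j+1)}\|+\dots+\|\xi^{(l)}\|}{(l-j)a}\qquad(j<m).$$
We use the conventions $\xi_0=b_1$ and $\xi_{N+1}=0$. For a coordinate $i$ in block $j$, set

$$G_i(\xi):=\max\big\{\xi_i-p_i,\ -|\xi_{i-1}|-|\xi_i|-|\xi_{i+1}|-p_i\,\omega_j(\xi)\big\}.\tag{14}$$

**Lemma 5.2** The mapping $G$ in (14) has the following properties.

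(a) $G$ is 5-Lipschitz, $\langle G(\xi),\xi-p\rangle\ge0$ for all $\xi$, and $\|G\|\le b_T$ on $\mathcal P$.

(b) If $k\ge0$ and $\xi_i=0$ for all $i>k$, then $G_i(\xi)=0$ for all $i>k+1$.

(c) If $\xi_N=0$, then $b_T\le6\|G(\xi)\|$.

(d) $\operatorname{dist}(\xi,\mathcal P)\le25\mu\|G(\xi)\|$ for all $\xi$.

*Proof* (a) Let $\eta=\xi-\xi'$, with $\eta_0=\eta_{N+1}=0$. Then
$$|G_i(\xi)-G_i(\xi')|\le|\eta_{i-1}|+|\eta_i|+|\eta_{i+1}|+p_i\omega_j(\eta).$$
By Lemma 2.4(b), $a^2\sum_j\omega_j(\eta)^2\le4\|\eta\|^2$. So $G$ is 5-Lipschitz.

If $\xi_i\ge p_i$, then $G_i(\xi)=\xi_i-p_i$. Otherwise $G_i(\xi)\le-\min\{p_i-\xi_i,|\xi_i|\}$. This proves the second assertion, and also that

$$|G_i(\xi)|\ge\operatorname{dist}(\xi_i,\{0,p_i\}).\tag{15}$$

Finally, $G(p^m)=0$. For $j<m$, the only nonzero entry of $G(p^j)$ is the first one of block $j+1$, and it equals $-b_T$.

(b) For $i>k+1$, the second term in the maximum (14) is zero and the first is negative.

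(c) Let $v$ be a point of $\prod_i\{0,p_i\}$ nearest to $\xi$. By (15) and (a),

$$\|\xi-v\|\le\|G(\xi)\|,\qquad\|G(v)\|\le6\|G(\xi)\|.\tag{16}$$

For a coordinate $i$ in block $j$ with $v_i=0$, we have

$$|G_i(v)|=\min\{p_i,\ v_{i-1}+v_{i+1}+p_i\omega_j(v)\}.\tag{17}$$

If $\xi_N=0$, then $v_N=0$. At the first $i$ with $v_i=0$, (17) gives $|G_i(v)|\ge b_T$. Now use (16).

(d) For arbitrary $\xi$, choose $v$ as in (c), so that (16) and (17) hold. Put $\sigma_1=1$. For $j\ge2$, choose $\sigma_j\in\{0,1\}$ to minimize $\|v^{(j)}-\sigma_jb\|$. We claim that

$$\|v^{(j)}-\sigma_jb\|\le\mu\|G(v)^{(j)}\|\qquad(1\le j\le m).\tag{18}$$

Let $j\ge2$ and $v^{(j)}\notin\{0,b\}$. Take the least $t\ge2$ such that exactly one of the entries $t-1,t$ of this block is zero. By (17), $\|G(v)^{(j)}\|\ge b_t$. The first $t-1$ entries of the block agree with those of $0$ or with those of $b$, so (13) gives (18). If $j=1$ and $v^{(1)}\ne b$, argue in the same way with the least $t\ge1$ for which $v_t=0$. In the remaining cases (18) is trivial. Hence $\bar v:=(\sigma_1b,\dots,\sigma_mb)$ satisfies $\|v-\bar v\|\le\mu\|G(v)\|$.

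From the word $\sigma_1\cdots\sigma_m$, repeatedly delete two adjacent symbols that read $01$, until none remain. Suppose $k$ pairs are deleted. The remaining word consists of ones followed by zeros, and it contains $\sigma_1$. Therefore $\operatorname{dist}(\bar v,\mathcal P)\le a\sqrt{2k}$.

Consider a deleted pair, at the original positions $j<l$. The symbols between them were deleted in pairs, so at least half of $\sigma_{j+1},\dots,\sigma_l$ equal $1$. Every block satisfies $\|v^{(i)}\|^2+\|b-v^{(i)}\|^2=a^2$. Hence $\|v^{(i)}\|\ge a/\sqrt2$ when $i\ge2$ and $\sigma_i=1$, while $\|b-v^{(j)}\|\ge a/\sqrt2$. It follows that $\omega_j(v)\ge1/(2\sqrt2)$, and (17) gives
$$\|G(v)^{(j)}\|\ge\frac{\|b-v^{(j)}\|}{2\sqrt2}\ge\frac a4.$$
Different pairs have different $j$, so $ka^2\le16\|G(v)\|^2$. Thus $\operatorname{dist}(\bar v,\mathcal P)\le6\|G(v)\|$. With (16), we conclude that
$$\operatorname{dist}(\xi,\mathcal P)\le(1+6(\mu+6))\|G(\xi)\|\le25\mu\|G(\xi)\|.\qquad\square$$

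Put $\kappa_0:=30000$ and $c_0:=15000^{-2}$. We have not tried to optimize these constants.

**Theorem 5.3** Let $\kappa\ge\kappa_0$, $0<\varepsilon\le a$, and let $m$ be a positive integer. There is an integer $N>c_0m\kappa^2\ln(a/\varepsilon)$ with the following property. For every $n\ge2N+1$ and every deterministic method, there is a 1-Lipschitz mapping $F$ on $C=\mathbb R^n$ such that:

(a) $S=\{s^1,\dots,s^m\}$ with $\|s^i-s^j\|=a\sqrt{|i-j|}$;

(b) $s^m\in S_D$ and $\|s^m\|\le a\sqrt{2m}$;

(c) $\operatorname{dist}(x,S)\le\kappa\|r(x)\|$ for all $x\in\mathbb R^n$;

(d) $\operatorname{dist}(x^k,S)\ge\varepsilon$ for $k=0,\dots,N-1$.

*Proof* Use the construction above with $\mu=\kappa/15000$. Let $T$ be the largest integer with $aq^{T-1}\ge\varepsilon$. Since $\ln(1/q)\le\mu^{-2}$, we have $T>\mu^2\ln(a/\varepsilon)$, so $N=mT$ has the required size. From $b_1\le a\le\mu b_1$ and $aq^T<\varepsilon$, we obtain

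$$b_T\le2\varepsilon,\qquad\varepsilon\le\mu b_T.\tag{19}$$

For an $n\times N$ matrix $U$ with orthonormal columns $u_1,\dots,u_N$, put
$$\Gamma(x):=UG(U^Tx)+(x-UU^Tx).$$
By Lemma 5.2(a), $\Gamma$ is 5-Lipschitz and $\langle\Gamma(x),x-Up\rangle\ge0$.

We choose the columns while the method runs. When it asks for the value at $x^k$, where $k<N$, choose a unit vector $u_{k+1}$ orthogonal to $x^0,\dots,x^k$ and $u_1,\dots,u_k$. Answer with $\Gamma(x^k)/36$. All later columns will also be orthogonal to $x^k$. By Lemma 5.2(b), the answer therefore depends only on the columns already chosen.

Let $Q=\{x^0,\dots,x^{N-1}\}$. Choose a unit vector $h$ orthogonal to $Q$ and to all columns of $U$. Put $s^j=Up^j+\varepsilon h$ and $Z=\{s^1,\dots,s^m\}$. These points have the distances and the norm bound stated in (a) and (b).

Let $x\in Q$ and $\xi=U^Tx$. Then $\xi_N=0$ and

$$\operatorname{dist}(x,Z)^2=\operatorname{dist}(\xi,\mathcal P)^2+\|x-U\xi\|^2+\varepsilon^2.\tag{20}$$

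By Lemma 5.2(c), (d) and (19), this gives $\operatorname{dist}(x,Z)\le26\mu\|\Gamma(x)\|$. By Lemma 5.2(a) and (19),
$$\|\Gamma(x)\|\le5\operatorname{dist}(x,U\mathcal P)+2\varepsilon\le6\operatorname{dist}(x,Z).$$
Moreover $\Gamma(x)\perp h$, so $\langle\Gamma(x),x-s^m\rangle\ge0$.

Thus the mapping that equals $\Gamma/6$ on $Q$ and $0$ on $Z$ satisfies the hypotheses of Lemma 5.1, with the point $s^m$ and $\gamma=156\mu$. Let $F_0$ be its extension, and put $F=F_0/6$. Then $F$ is 1-Lipschitz and agrees with all the answers given. It has $s^m$ as a dual solution, it vanishes on $Z$, and
$$\operatorname{dist}(x,Z)\le1100\mu\|F_0(x)\|=13200\mu\|r(x)\|\le\kappa\|r(x)\|\quad\text{for all }x.$$
Hence $S=Z$, and (a)–(c) hold. Statement (d) follows from (20). □

We can now determine the complexity. For a class of problems, let $\mathcal N$ be the least number with the following property. In every dimension, some deterministic method finds a point with $\operatorname{dist}(x,S)<\varepsilon$ for every problem of the class, using at most $\mathcal N$ evaluations of $F$ and $P_C$.

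**Theorem 5.4 (Optimal complexity)** Let $\kappa\ge\kappa_0$, and consider problems that satisfy (A1) and $\operatorname{dist}(0,S_D)\le R$. The following statements hold with absolute implied constants.

(a) Let $\Delta\le R$ and $\varepsilon\le\Delta/(2d+2)$. For the problems satisfying (A2) and (A3), the estimates (3) hold. In particular,
$$\mathcal N=\Theta\Big(\frac{R^2}{\Delta^2}(d+1)\kappa^2\ln\frac\Delta\varepsilon\Big)\qquad\text{if }d\le\kappa^2.$$

(b) Let $\varepsilon\le R/(2m)$. For the problems with a global error bound and at most $m$ solutions, $\mathcal N=\Theta(m\kappa^2\ln(R/\varepsilon))$.

(c) Let $\varepsilon\le R/3$. For all problems with a global error bound, $\mathcal N=\Theta(\kappa^2R^2/\varepsilon^2)$.

*Proof* Multiplying $F$ and $L$ by the same positive number leaves $r$, $S$ and $S_D$ unchanged. So we may take $L=1$.

(a) The upper bounds follow from Theorems 3.4 and 4.1. For the lower bound, apply Theorem 5.3 with
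$$m=(d+1)\Big\lceil\frac{R^2}{200\Delta^2}\Big\rceil,\qquad a=\frac R{\sqrt{2m}}.$$
If $R^2\le200\Delta^2$, there are only $d+1$ solutions. Otherwise $a^2\ge50\Delta^2/(d+1)$, so two solutions $s^i,s^j$ in one ball of radius $3\Delta$ satisfy $|i-j|\le d$. In both cases such a ball contains at most $d+1$ solutions, and (A3) holds. In both cases $a\ge\Delta/\sqrt{2d+2}$, and therefore $\ln(a/\varepsilon)\ge\frac12\ln(\Delta/\varepsilon)$.

(b) For the lower bound, take $a=R/\sqrt{2m}$ in Theorem 5.3. For the upper bound, use the intersection rule of [2] in the form
$$x^0=0,\qquad x^{k+1}=P_{H(x^0)\cap\dots\cap H(x^k)}(x^k).\tag{21}$$
By (4), $\operatorname{dist}(x^k,S)\le R$. By Lemma 2.1 and the error bound, $\operatorname{dist}(x^k,S)\le2\kappa\|x^{k+1}-x^k\|$. Now apply Lemma 2.2 with $Z=S$ and $\gamma=2\kappa$, stopping when $\kappa\|r(x^k)\|<\varepsilon$.

(c) For the lower bound, take $a=2\varepsilon$ and $m=\lfloor R^2/(8\varepsilon^2)\rfloor$. For the upper bound, (4) shows that the iteration (21) satisfies $\sum_k\|x^{k+1}-x^k\|^2\le R^2$. So $\kappa\|r(x^k)\|\ge\varepsilon$ holds for at most $4\kappa^2R^2/\varepsilon^2$ indices. □

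*Remark 5.5* Under a global error bound with $S=S_D$, the proof of [1, Theorem 5.1] gives $O(\kappa^2\ln(R/\varepsilon))$ iterations, however large $S$ is. Theorem 5.4(b) shows that each solution outside $S_D$ can cost that much again. We leave open the logarithmic gap in (3) for $d>\kappa^2$, and the complexity of randomized methods.

## 6 An example

We finish by showing that IPA does not have the property in Theorem 3.4, even for a quasimonotone problem in the plane.

*Example 6.1* Let $C=\mathbb R^2$ and
$$Z=\{x:x_1\le0\}\cup\mathbb B((0,1),1),\qquad F(x)=(\operatorname{dist}(x,Z),0).$$
The mapping $F$ is 1-Lipschitz. It is quasimonotone, because all its values are nonnegative multiples of one vector. We have $S=Z$, $0\in S_D$ and $\operatorname{dist}(x,S)=2\|r(x)\|$. So (A1)–(A3) hold with $\kappa=d=2$ and any $\Delta$, and Theorem 3.4 applies.

Run IPA [1, Algorithm 1] from $(1,0)$, with any admissible parameters and without its stopping test. It selects $\alpha_k\in(0,\alpha_{\max}]$ and $z^k=x^k-\alpha_kF(x^k)$ such that
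$$\alpha_k\|F(x^k)-F(z^k)\|\le\sigma\|x^k-z^k\|,\qquad\text{where }\sigma<1.$$
Suppose $x^k=(t_k,0)$ with $t_k>0$. This inequality forces $F(z^k)\ne0$, so $0<z_1^k<t_k$. The new half-space of IPA is $\{v:v_1\le z_1^k\}$. By induction, $x^k$ lies in all earlier half-spaces. Hence $x^{k+1}=z^k$, that is,
$$t_{k+1}=t_k-\alpha_k\Big(\sqrt{1+t_k^2}-1\Big)\ge t_k-\tfrac12\alpha_{\max}t_k^2.$$

By [1, Theorem 3.5], the iterates converge to a solution, so $t_k\to0$. It follows that $t_{k+1}/t_k\to1$ and that $1/t_{k+1}-1/t_k$ is bounded. Thus $t_k\ge c/(k+1)$ for some $c>0$, and
$$\operatorname{dist}(x^k,S)=\sqrt{1+t_k^2}-1\ge\frac{c^2}{3(k+1)^2}\quad\text{for all }k.$$
Therefore IPA does not converge linearly on this problem. Since the half-spaces are nested, the same is true of the iteration (21).
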